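# How Many Signals a Smooth Distributed Linear Equation Solver Needs for a Rate Independent of Conditioning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Distributed laws for solving $Ax=b$ in clustered multi-agent systems converge exponentially with $O(n)$ scalar signals per link, but they slow down when $A$ is ill-conditioned. We ask how many signals are needed to prevent this. We consider continuously differentiable, time-invariant laws that converge from every initial state. They may be nonlinear, with arbitrary gains and any finite number of states. We assume that an equilibrium can be selected continuously in the data, or that the states are ultimately bounded, uniformly over compact sets of data. If a cut separates $M$ of the $n^2$ entries of a square matrix from the rest and carries fewer than $\frac{n-2}{n-1}M(1-M/n^2)$ signals, the worst-case rate tends to zero at least as fast as a power of the smallest singular value. On a tree, $\min\{M,n^2-M\}+2n$ signals per link give a rate independent of $A$. For least squares with at least $n$ rows per agent, the thresholds on a tree are exact: each link needs $2n$ signals for convergence and $n(n+5)/2$ for a rate independent of $A$. On an arbitrary network the second threshold is determined within a factor of two.**

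## I. Introduction

A network can solve $Ax=b$ even though each agent sees only part of the data. In the consensus-based algorithms [2], [3], an agent holds complete rows. The double-layered algorithm of [4] reduces this to a block, using an aggregator in each cluster. Rai, Mou and Anderson [1] removed the aggregators. Their law is time-invariant and converges exponentially from any initial state. For an $n\times n$ system it uses $2n$ scalar signals on each link between clusters. They study numerically how gains and the positions of communicating agents change its rate, and they ask how the communication strategy affects convergence.

All these laws can become arbitrarily slow as $A$ approaches a singular matrix. Other methods avoid this by exchanging matrices [5], [6], at a cost of order $n^2$ signals per link. It is natural to look for something in between. Agents could adapt their gains, exchange norms or sketches, or gradually learn a preconditioner. Counting alone does not exclude this, since over an infinite horizon one scalar signal can carry the whole matrix.

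Existing lower bounds do not settle the matter. Those of [7]–[10] restrict access to the data to gradients or matrix–vector products, and their hard instances have a dimension that grows with the condition number. Those of [11]–[13] count the messages of a terminating computation. Here the dimension is fixed, agents may use their own data in any smooth way, and communication never stops.

We show that, for the laws described in the abstract, a rate independent of conditioning requires about as many signals as transmitting the matrix:

1) For square systems we prove a lower bound for every cut of every network and every assignment of entries to agents. On trees, gathering the matrix at one agent matches it within a factor of $2+o(1)$ and an additive $2n$.
2) For least squares with at least $n$ rows per agent we obtain the exact threshold on trees, and the threshold within a factor of two on every network.
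3) The lower bounds also hold for locally stable laws with a continuous branch of equilibria. They extend to periodic discrete-time solvers with a continuous selection of periodic orbits, with signals counted per period.

Two ingredients of the proof are borrowed. Combining two equilibria that produce the same messages is the basic device in the theory of message spaces [14]. In that literature, [15], [16] showed that stability can require more information than verifying an equilibrium. Using the Borsuk–Ulam theorem against continuous encoders is standard in nonlinear approximation [17]. The new step is to combine equilibria of two *well-conditioned* systems into an equilibrium of a *nearly singular* one. The agents there behave locally as they do on easy problems, and this forces a slow mode.

*Notations:* Norms are Euclidean or spectral unless stated otherwise. We write $\sigma_{\min}(A)$, $A^+$ and $\operatorname{adj}A$ for the smallest singular value, pseudoinverse and adjugate of $A$.

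## II. Problem Formulation

The agents form a connected graph. Each link consists of finitely many scalar *channels*, each with a direction chosen by the designer. For a nonempty proper set $S$ of agents, $k(S)$ is the number of channels between $S$ and its complement, counting both directions. We consider two problems.

- **Square systems (SQ).** The matrix $A\in\mathbb R^{n\times n}$, $n\ge2$, is nonsingular. Each entry is held by exactly one agent, according to a fixed assignment. The vector $b$ is a sum of shares $b_v$, each confined to a fixed set of rows, and these sets cover all rows. Each agent outputs a fixed subvector of its estimate of $x^*=A^{-1}b$, and every entry is output by some agent. The clustered system of [1] is the case in which agent $j$ of cluster $i$ holds $A_{ij},b_{ij}$ and estimates $x_i^*$.
- **Least squares (LS).** Agent $v$ holds $(A_v,b_v)$, where $A_v$ has $n$ columns and at least $n$ rows. The stacked matrix $A$ has full column rank. Every agent outputs an estimate of $x^*=A^+b$.

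Let $\theta_v$ be the data of agent $v$. An *instance* is a collection $\theta=(\theta_v)$ satisfying the rank condition. Let $\beta$ stack the vectors $b_v$. In both problems the stacked output $\hat x$ should converge to $L(A)\beta$, for a matrix $L(A)$ with

$$\|L(A)\|\ge 1/\sigma_{\min}(A).\tag{1}$$

A *law* assigns to each agent a system

$$\dot\xi_v=f_v(\xi_v,u_v^{\rm in},\theta_v),\qquad u_v^{\rm out}=g_v(\xi_v,\theta_v),\qquad \hat x_v=h_v(\xi_v,\theta_v),\tag{2}$$

where $u_v^{\rm in}$ and $u_v^{\rm out}$ are the signals on its incoming and outgoing channels. The functions $f_v,g_v,h_v$ are continuously differentiable and otherwise arbitrary. In particular, they may depend on the whole graph and on the assignment of data. The closed loop is

$$\dot\xi=f(\xi,\theta),\qquad \hat x=h(\xi,\theta),\qquad \xi\in\mathbb R^N.$$

*Definition 2.1:* A law is a *solver* if, for every instance and every initial state, the trajectory exists for all $t\ge0$ and $\hat x(t)\to L(A)\beta$. It is *regular* if at least one of the following holds.

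- **(R1)** There is a continuous map assigning an equilibrium to each instance.
- **(R2)** For each compact set of instances there is a ball centered at the origin with the following property. For each of these instances and each bounded set of initial states, all the resulting trajectories lie in the ball after some common finite time.

Every equilibrium of a solver has the correct output. Condition (R1) holds whenever the trajectories from one initial state converge uniformly on compact sets of instances. It allows a continuum of equilibria, and the law of [1] satisfies it. Condition (R2) allows the internal states to oscillate forever.

We measure speed by the recovery from a small change of the right-hand side.

*Definition 2.2:* Let $\bar\xi$ be an equilibrium for the instance $(A,\beta)$. Its *rate* is the supremum of the numbers $\lambda>0$ with the following property. There is $K$ such that, for all $\beta'$ near $\beta$, the trajectory for $(A,\beta')$ started at $\bar\xi$ satisfies

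$$\|\hat x(t)-L(A)\beta'\|\le K\|\beta'-\beta\|e^{-\lambda t},\qquad t\ge0.\tag{3}$$

The rate is zero if no such $\lambda$ exists. A solver is *uniformly fast* if its rates are bounded away from zero over all instances and equilibria.

The constant $K$ and the neighborhood of $\beta$ may depend on the instance, the equilibrium and $\lambda$, so this is a weak requirement. If all eigenvalues of the Jacobian of a solver at $\bar\xi$ have real part at most $-\alpha<0$, the rate is at least $\alpha$. This follows from the implicit function theorem and stability by linearization.

Our objective is to find how many channels a regular, uniformly fast solver needs.

## III. Main results

We begin with two elementary laws that serve as benchmarks. In a rooted tree, let $p(v)$ be the parent of $v$ and $\mathcal C(v)$ its set of children.

The first law solves (LS) and is a variant of the proportional–integral flows of [18]:

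$$\dot x_v=-A_v^\top(A_vx_v-b_v)-(z_v+\eta_v)+\sum_{c\in\mathcal C(v)}(z_c+\eta_c),\tag{4a}$$

$$\dot z_v=x_v-x_{p(v)},\qquad \dot\eta_v=-\eta_v+x_v-x_{p(v)}.\tag{4b}$$

The root has no states $z,\eta$. Agent $v$ sends $z_v+\eta_v$ to its parent and $x_v$ to its children.

The second law gathers the problem at a root $o$. Put $(H,g)=(A,b)$ for (SQ) and $(H,g)=(A^\top A,A^\top b)$ for (LS). Each entry of $H$ or $g$ is a sum $\sum_v q_v$ of locally known numbers. For each such sum, the agents other than $o$ run

$$\dot s_v=-s_v+q_v+\sum_{c\in\mathcal C(v)}s_c\tag{5a}$$

along a spanning tree and send $s_v$ to their parents. A subtree that never contributes to this sum is omitted. The root uses $q_o+\sum_{c\in\mathcal C(o)}s_c$ as the corresponding entry of its estimates $\hat H,\hat g$, and runs

$$\dot w=\big(1-w(\det\hat H)^2\big)\sqrt{1+w^2},\qquad \dot x_o=-x_o+w\det(\hat H)\operatorname{adj}(\hat H)\,\hat g.\tag{5b}$$

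Each entry of $x_o$ is passed down a spanning tree by $\dot x_v=-x_v+x_{p(v)}$.

*Proposition 3.1:* Law (4) is a regular solver for (LS). Law (5) is a regular solver for both problems, and its rate is at least $1$ for every instance.

*Proof:* For (4) with $b=0$, half the squared norm of the state has derivative $-\sum_v\|A_vx_v\|^2-\sum_v\|\eta_v\|^2$. If this vanishes identically, (4b) makes all $x_v$ equal, and the rank condition makes them zero. Then (4a) gives $z_v=0$, starting from the leaves. By LaSalle's principle the system matrix is Hurwitz.

For general $b$, the unique equilibrium therefore attracts every trajectory and depends continuously on the data. There the $x_v$ agree, and summing (4a) gives $A^\top(Ax_v-b)=0$.

In (5), the estimates $\hat H,\hat g$ converge to $H,g$. The state $w$ cannot escape in finite time, because $\dot w\le\sqrt{1+w^2}$ always and $\dot w\ge1$ for $w\le0$. Since $(\det\hat H)^2\to\Delta:=(\det H)^2>0$, the sign of $\dot w$ gives $w\to1/\Delta$. Hence every $x_v$ tends to $H^{-1}g=x^*$.

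The equilibrium is unique and continuous in the data. Its Jacobian is triangular in a suitable ordering, with diagonal entries $-1$ and $-\sqrt{1+\Delta^2}$. ■

The main theorem shows that the traffic of the second law is essentially unavoidable. Its proof uses two lemmas. The first says that a large static gain, produced by bounded coefficients, requires a pole near zero.

*Lemma 3.2:* Let $G(s)=D+C(sI-J)^{-1}B$, where $J$ is $N\times N$ and $J,B,C,D$ have norm at most $\gamma$. If $G$ extends analytically to the disc $|s|<\lambda\le1$, then

$$\|G(0)\|\le c_0\lambda^{-N},$$

where $c_0$ depends only on $\gamma$ and $N$.

*Proof:* Put $\delta=\lambda/(2N+2)$ and consider the $N+1$ circles $|s|=(2l+1)\delta$, for $l=0,\dots,N$. Each eigenvalue of $J$ is at distance less than $\delta$ from at most one of them. Some circle is therefore at distance at least $\delta$ from all eigenvalues. On that circle,

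$$\|(sI-J)^{-1}\|\le\frac{\|sI-J\|^{N-1}}{|\det(sI-J)|}\le(1+\gamma)^{N-1}\delta^{-N}.$$

The maximum principle gives the claim. ■

For a fixed cut $S$, write $u(\xi,\theta)\in\mathbb R^{k(S)}$ for the signals crossing it. We use the following form of the Borsuk–Ulam theorem [19]. If $\Omega\subset\mathbb R^d$ is bounded, open, symmetric and contains $0$, every continuous odd map $\partial\Omega\to\mathbb R^k$ with $k<d$ has a zero.

*Lemma 3.3:* Consider a regular law. Let $y\mapsto\theta(y)$ be a continuous family of instances on the closed unit ball of a normed space of dimension $d>k(S)$. Then there is a compact set $\mathcal K\subset\mathbb R^N$ with the following property. For every $\varrho\in(0,1)$ there are $y$ with $\|y\|=\varrho$ and equilibria $\xi,\xi'\in\mathcal K$ for $\theta(y)$ and $\theta(-y)$, respectively, such that

$$u(\xi,\theta(y))=u(\xi',\theta(-y)).\tag{6}$$

*Proof:* Write $k=k(S)$. Under (R1), let $\xi(y)$ be the selected equilibrium and $\mathcal K$ its range. Apply the Borsuk–Ulam theorem on $\|y\|=\varrho$ to the odd map

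$$U(y)=u(\xi(y),\theta(y))-u(\xi(-y),\theta(-y)).\tag{7}$$

Under (R2), let $\mathcal K$ be the closed ball supplied for the family. It contains all equilibria and periodic orbits.

We first compute the Brouwer degree of $f(\cdot,\theta(0))$ on a larger ball, by a classical argument [20]. Let $\varphi_t$ be the flow. The fields $(\varphi_t(\xi)-\xi)/t$ form a homotopy starting from $f$ at $t=0$. They have no zero on the boundary sphere, because no equilibrium or periodic orbit meets it. For large $t$, the flow maps this sphere into $\mathcal K$, so the field is homotopic to $-\xi$. The degree is thus $(-1)^N$.

Now restrict $y$ to a subspace of dimension $k+1$. Let $\mathbb S^k$ be a Euclidean unit sphere in that subspace, and put $y=\varrho\,\omega/\|\omega\|$ for $\omega\in\mathbb S^k$, using the given norm. Let $\Lambda$ be a linear map from the subspace onto $\mathbb R^k$. For $\mu\in[0,1]$ define

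$$\Psi_\mu(\omega,\xi,\xi')=\begin{pmatrix}f(\xi,\theta(\mu y))\\ f(\xi',\theta(-\mu y))\\ \mu\,[u(\xi,\theta(y))-u(\xi',\theta(-y))]+(1-\mu)\Lambda\omega\end{pmatrix}.$$

The free involution $(\omega,\xi,\xi')\mapsto(-\omega,\xi',\xi)$ exchanges the first two components and negates the third. Thus $\Psi_\mu$ defines a section of a vector bundle of rank $2N+k$ over the quotient manifold, which also has dimension $2N+k$. Its zeros remain in a compact set. Their number modulo two, counted after a transversal perturbation, is therefore independent of $\mu$ [21].

At $\mu=0$, the equation $\Lambda\omega=0$ has one antipodal pair of solutions, and they are nondegenerate. By the product formula for the degree, the count is the square of the degree of $f(\cdot,\theta(0))$ modulo two, which is odd. Hence $\Psi_1$ has a zero, and this gives (6). ■

*Theorem 3.4:* Consider a regular solver with $N$ states and a cut $S$. Suppose that one of the following holds.

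**(a)** The problem is (SQ), the agents in $S$ hold $M$ entries of $A$, and
$$k(S)<\frac{n-2}{n-1}\,M\Big(1-\frac M{n^2}\Big).$$

**(b)** The problem is (SQ), the two sides hold $n_1$ and $n_2=n-n_1$ complete columns, and $k(S)<r\max\{n_1,n_2\}$ for some integer $r\le\min\{n_1,n_2\}$. In particular, this applies whenever $k(S)<n_1n_2$.

**(c)** The problem is (LS) and $k(S)<n(n+5)/2$.

Then there are $c,\sigma_0>0$, depending on the law, such that for every $\sigma\in(0,\sigma_0)$ some instance with $\|A\|\le2$ and $\sigma_{\min}(A)=\sigma$ has an equilibrium whose rate is at most

$$c\,\sigma^{1/N}.$$

In case (b), $A-I$ can be taken to have rank at most $2r$, with at most $r$ singular values of $A$ below $1$. Moreover, every regular solver for (LS) has $k(S)\ge2n$ for all $S$.

*Proof:* There are four steps:

1) Two equilibria with the same signals across the cut are spliced into a third.
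2) For (SQ), we construct a well-conditioned family whose splices are nearly singular.
3) We do the same for (LS).
4) We show that the spliced equilibria are slow.

**Step 1.** Let $y,\xi,\xi'$ satisfy the conclusion of Lemma 3.3. Give the agents in $S$ their data from $\theta(y)$ and their states from $\xi$. Give the other agents their data from $\theta(-y)$ and their states from $\xi'$. Denote the resulting data by $\theta^\sharp(y)$ and the resulting state by $\xi^\sharp$.

By (2), each agent sends the same signals as before. By (6), each also receives the same signals as before. Hence $\xi^\sharp$ is an equilibrium for $\theta^\sharp(y)$, and no agent's output has changed.

All spliced states and data lie in a compact set independent of $\varrho$. Since (6) is symmetric, we may also replace $(y,\xi,\xi')$ by $(-y,\xi',\xi)$.

**Step 2.** Consider (SQ) and fix any $\beta$. After choosing an ordering of the rows, let $\mathcal P$ be the set of positions $(j,i)$ held in $S$ whose transposed position $(i,j)$ is held outside $S$. Let $X$ range over the matrices supported on $\mathcal P$, and put

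$$A(X)=I+X-X^\top.$$

The supports of $X$ and $X^\top$ are disjoint, so $X\mapsto\|X+X^\top\|$ is a norm on this space of dimension $|\mathcal P|$. Every $A(X)$ has all its singular values at least $1$, since $X-X^\top$ is skew-symmetric.

The entries of $X$ are held in $S$, and those of $-X^\top$ are held outside it. The spliced matrix is therefore

$$A^\sharp(X)=I+X+X^\top.\tag{8}$$

Suppose $|\mathcal P|>k(S)$ and apply Lemma 3.3 with $\varrho=1-\sigma$. After possibly changing the sign of $X$, the symmetric matrix $X+X^\top$ has eigenvalue $-(1-\sigma)$. Then (8) is positive definite, with norm at most $2$ and smallest eigenvalue $\sigma$.

For case (a), it remains to choose the row ordering so that $\mathcal P$ is large. Choose it uniformly at random. Two entries in different rows and different columns become transposes of one another with probability $1/(n(n-1))$.

There are $M(n^2-M)$ pairs consisting of one entry in $S$ and one outside it. If $S$ holds $a_j$ entries of row $j$, the number of such pairs lying in a common row is

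$$\sum_j a_j(n-a_j)\le\frac{M(n^2-M)}{n},$$

by concavity. The same bound holds for columns. Consequently,

$$\mathbb E|\mathcal P|\ge\frac{M(n^2-M)(1-2/n)}{n(n-1)}=\frac{n-2}{n-1}\,M\Big(1-\frac M{n^2}\Big)>k(S),$$

and a suitable ordering exists.

For case (b), keep the natural ordering. Then $\mathcal P$ is an off-diagonal block with $n_1n_2$ positions. Choose $r$ column indices belonging to the side with fewer columns. Retain only the positions of $\mathcal P$ whose row or column index is among them. This leaves $r\max\{n_1,n_2\}>k(S)$ positions, and the same argument applies.

The quadratic form of $X+X^\top$ now vanishes on a subspace of codimension $r$, namely the vectors that are zero at the chosen indices. It thus has at most $r$ positive and $r$ negative eigenvalues. This gives the additional assertions in case (b).

**Step 3.** Consider (LS). Choose agents $v\in S$ and $v'\notin S$, and give all other agents zero data. Let $y=(X,a,x)$, where $X$ is a symmetric $n\times n$ matrix and $a,x\in\mathbb R^n$. This space has dimension $n(n+5)/2$. Equip it with the norm $\max\{\|X\|,\|a\|,\|x\|\}$.

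On the closed unit ball put

$$P=\Big(\frac{I+X}2\Big)^{1/2},\qquad Q=\Big(\frac{I-X}2\Big)^{1/2}.$$

Define $\theta(y)$, padding with zero rows where necessary, by

$$(A_v,b_v)=(P,\;Px+Qa),\qquad (A_{v'},b_{v'})=(Q,\;Qx-Pa).$$

Since $P$ and $Q$ commute and $P^2+Q^2=I$, we have $A^\top A=I$ and $A^\top b=x$. This is a continuous family of instances, with least-squares solution $x$.

Apply Lemma 3.3 with $\varrho=1-\sigma^2$. Replacing $y$ by $-y$ exchanges $P$ and $Q$. In the splice, agent $v'$ therefore holds $(P,\,-Px+Qa)$. The spliced instance has

$$A^\top A=I+X,\qquad A^\top b=2PQa,\qquad x^*=P^{-1}Qa,$$

where $P$ and $Q$ are invertible because $\varrho<1$.

At the spliced equilibrium, $v$ outputs $x$ and $v'$ outputs $-x$. Both outputs must equal $P^{-1}Qa$. Hence $x=a=0$, and so $\|X\|=\varrho$. After possibly changing the sign of $y$, the spliced matrix has $\sigma_{\min}(A)=\sigma$ and $\|A\|\le\sqrt2$.

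If $k(S)<2n$, apply the same argument to the subspace $X=0$. It gives $x=a=0$, contradicting $\|y\|=\varrho$. This proves the last assertion of the theorem.

**Step 4.** In each case we have an equilibrium $\xi^\sharp$ for an instance with $\sigma_{\min}(A)=\sigma$. At this point let

$$J=\partial_\xi f,\qquad B=\partial_\beta f,\qquad C=\partial_\xi h,\qquad D=\partial_\beta h.$$

By Step 1 and continuous differentiability, their norms are bounded by a constant $\gamma$ independent of $\sigma$.

Suppose (3) holds for some $\lambda\in(0,1]$. For fixed $t$, the output is differentiable in $\beta'$ at $\beta$, with derivative

$$Y(t)=D+\int_0^tCe^{J\tau}B\,d\tau.$$

Differentiating (3) gives $\|Y(t)-L(A)\|\le Ke^{-\lambda t}$. For large $\operatorname{Re}s$, the Laplace transform yields

$$G(s):=D+C(sI-J)^{-1}B=L(A)+s\int_0^\infty\big(Y(t)-L(A)\big)e^{-st}\,dt.$$

The right-hand side is analytic for $\operatorname{Re}s>-\lambda$ and equals $L(A)$ at zero. By (1) and Lemma 3.2,

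$$1/\sigma\le\|G(0)\|\le c_0\lambda^{-N}.$$

Thus $\lambda\le(c_0\sigma)^{1/N}$. For $\sigma<1/c_0$ this excludes $\lambda=1$, and hence also every larger $\lambda$. The rate is at most $(c_0\sigma)^{1/N}$. ■

*Remark 3.5:* For a law linear in the states and in $\beta$, zero is an equilibrium whenever $\beta=0$. Step 4 then applies directly, whatever the number of channels. Only nonlinear laws can be uniformly fast, and the topological argument is what rules out the economical ones.

The benchmarks now give the following thresholds.

*Corollary 3.6:*

1) For (LS) on a tree, a regular solver exists if and only if every link has at least $2n$ channels. A regular, uniformly fast solver exists if and only if every link has at least $n(n+5)/2$ channels.
2) For (LS) on any network, a regular, uniformly fast solver requires $k(S)\ge n(n+5)/2$ for all $S$. It exists if $k(S)\ge n(n+5)$ for all $S$.
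3) For (SQ) on a tree, let $M_e\le n^2/2$ be the smaller number of entries held on either side of link $e$. A regular, uniformly fast solver requires at least $\frac{n-2}{n-1}M_e(1-M_e/n^2)$ channels on each link. It exists if each link has $M_e+2n$ channels.

*Proof:* Necessity follows from Theorem 3.4.

For (LS) on a tree, law (4) uses $2n$ channels per link. Law (5) uses $n(n+1)/2$ channels for the symmetric matrix $H$, $n$ for $g$ and $n$ for $x$.

On a general network, regard channels as edges of an undirected multigraph. Every $2q$-edge-connected multigraph contains $q$ edge-disjoint spanning trees [22]. Take $q=n(n+5)/2$ and assign one tree to each scalar transmitted by (5), using a common root.

For (SQ), choose the root so that each component left by its removal holds at most $n^2/2$ entries. Such a vertex exists in every tree with nonnegative vertex weights. Law (5) then carries $M_e$ entries, at most $n$ partial sums of $b$, and $n$ entries of $x$ over link $e$. ■

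One might hope that the slow equilibria are irrelevant because they are unstable, or that a periodic schedule avoids them. The next result addresses both possibilities.

*Proposition 3.7:* Assume (a), (b) or (c) of Theorem 3.4. In each of the following settings, for every sufficiently small $\sigma$, the stated conclusion holds at some instance with $\|A\|\le2$ and $\sigma_{\min}(A)=\sigma$.

1) Let the law (2), not necessarily a solver, have a continuous selection $\xi^*(\theta)$ of equilibria with correct outputs and Hurwitz Jacobians. Then the Jacobian *at $\xi^*(\theta)$* has an eigenvalue of modulus at most $c\sigma^{1/N}$.
2) Let a solver run in discrete time, with continuously differentiable local functions of period $T$ in time. Assume that a $T$-periodic orbit can be selected continuously in the instance, and let $k(S)$ count the scalars crossing the cut in one period. Then at some periodic orbit, (3) with $(1-\lambda)^\tau$ in place of $e^{-\lambda t}$, after $\tau$ periods and with $0<\lambda<1$, requires $\lambda\le c\sigma^{1/N}$.

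*Proof:* For 1), use the families of Steps 2 and 3 and the selected equilibria. Let $Z$ be the zero set of (7) in the ball $\|y\|\le\varrho$. For $y\in Z$, both $\theta^\sharp(y)$ and $\theta^\sharp(-y)$ are instances and have spliced equilibria.

Let $Z_0\subset Z$ consist of those $y$ for which both spliced equilibria are the selected ones. This set is closed and symmetric, and it contains $0$. It is also open in $Z$, because the implicit function theorem makes the selected equilibria locally unique.

Suppose $Z_0$ misses the sphere $\|y\|=\varrho$. A sufficiently small metric neighborhood $\Omega$ of $Z_0$ is then symmetric, lies inside the ball, and has boundary disjoint from $Z$. This contradicts the Borsuk–Ulam theorem for $U$ on $\partial\Omega$.

We may therefore choose $y\in Z_0$ with $\|y\|=\varrho$. Steps 2 and 3 apply, since all the equilibria involved have correct outputs. Differentiating the selected equilibrium with respect to $\beta$ gives $G(0)=D-CJ^{-1}B=L(A)$. Apply Lemma 3.2 with $\lambda$ equal to the smaller of $1$ and the least eigenvalue modulus of $J$.

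For 2), replace equilibria by periodic orbits and let $u$ list the crossing signals over one period. The (R1) part of Lemma 3.3 is unchanged, and Step 1 holds by induction over the period. Steps 2 and 3 are unchanged.

Let $J,B$ be the derivatives of the one-period map, and $C,D$ those of the output at the start of a period. They are again bounded independently of $\sigma$. Now $Y(\tau)=D+\sum_{l<\tau}CJ^lB$, and

$$D+C(zI-J)^{-1}B=L(A)+(1-z^{-1})\sum_{\tau\ge0}\big(Y(\tau)-L(A)\big)z^{-\tau}.$$

The right-hand side is analytic for $|z|>1-\lambda$. Apply Lemma 3.2 with $s=z-1$ and $J-I$ in place of $J$. ■

## IV. Examples

Consider a square system with $n=1000$ on a tree network. Suppose one link between clusters separates the first 500 columns from the others. The table gives the requirements on that link, for regular solvers.

| Requirement | Channels |
|---|---|
| Exponential convergence, by the law of [1] | 2,000 suffice |
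| Rate independent of $A$, by Theorem 3.4(b) | at least 250,000 |
| Rate independent of $A$, by law (5) | 502,000 suffice |

Suppose this link keeps its 2,000 channels, while all other links, the gains and the local memories are enlarged arbitrarily. Theorem 3.4(b) applies with $r=5$. Every regular solver is then arbitrarily slow on some positive definite matrices that differ from the identity by rank at most ten. These matrices have at most eleven distinct eigenvalues, so centralized conjugate gradients solves them in at most eleven iterations in exact arithmetic. Larger gains inside the clusters, which help in the experiments of [1], cannot remove this slowdown.

For least squares with $n=1000$ on a tree, the thresholds are exact. Convergence needs 2,000 channels per link, and a rate independent of $A$ needs 502,500. If even one link has 502,499, no regular solver is uniformly fast. The gap is already present for one unknown, where the thresholds are two and three.

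## V. Conclusions

For smooth, regular, time-invariant solvers, linearly many signals suffice for exponential convergence. A rate independent of conditioning requires quadratically many across a balanced cut. For least squares with at least $n$ rows per agent, the threshold on a tree is exactly the cost of forwarding the normal equations and returning their solution. Thus the matrix exchanges of methods such as [5], [6] cannot be reduced in order within this class while keeping such a rate.

The results do not cover laws that need a prescribed initialization, discontinuous logic or an aperiodic clock. The exponent $1/N$ is not claimed to be sharp. For square systems, it remains open to close the factor of two on trees and to match the cut bound on general graphs. It also remains open whether protection against a single small singular value already requires quadratically many signals.
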